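# Self-Normalized Inference for Constant-Stepsize Temporal-Difference Learning without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized intervals for constant-stepsize temporal-difference (TD) learning rest on two approximations: Richardson–Romberg (RR) extrapolation removes the Markovian bias, and the partial-sum path is Brownian. Both presume a run much longer than the unknown relaxation time of the recursion. We show that the RR interval can otherwise have limiting coverage zero, even in a two-state problem started at its solution. We then construct a one-pass interval for the projected Bellman solution that is valid uniformly over the dimension and the conditioning of the features, under a source condition and a Lindeberg condition. The construction differentiates the run with respect to its stepsize. A running average of the first derivative cancels the leading bias exactly, including in directions that have not converged. The second derivative gives an observable statistic that is negligible if and only if the corrected path is asymptotically Brownian. Adding a universal multiple of this statistic to the Brownian-bridge half-width guarantees coverage. The interval has length of the order of its standard error and agrees to first order with the RR interval in well-conditioned problems. With a suitable stepsize and smooth reward noise, its length is within a factor $\log^2 n$ of an instance-specific lower bound.

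**Keywords:** temporal-difference learning, self-normalization, Markovian sampling, ill-conditioning, uniform coverage

## 1 Introduction

### 1.1 Overview and Inferential Target

Linear TD learning estimates the projected Bellman solution $\theta^*$ from one Markov trajectory. Zeng, Zhang and Shao (2026) attach a confidence interval to a contrast $r^\top\theta^*$ by combining RR extrapolation with a Brownian-bridge self-normalizer. Their method needs no covariance estimate and no batch length. Their theory holds the problem fixed as the horizon $n$ grows, so every direction of the recursion eventually equilibrates.

That is a strong premise. With stepsize $\alpha$, a feature direction of variance $\lambda$ relaxes in about $1/(\alpha\lambda)$ steps. Rich feature sets contain directions with $n\alpha\lambda\lesssim1$, and the analyst does not know whether they affect the contrast. Zeng, Zhang and Shao observe undercoverage at small stepsizes in their higher-dimensional FrozenLake design, and mention conditioning as a possible cause. This paper asks whether the run itself can detect such directions and correct for them.

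The analysis starts from the expansion

$$
\sum_{j\le t}r^\top(\theta_j-\theta^*)\approx\sum_{s\le t}g_{t-s+1}^\top\xi_s-\alpha\sum_{u\le t}g_u^\top\beta,
\qquad g_u=\{I-(I-\alpha\bar A^\top)^u\}\bar A^{-\top}r. \tag{1}
$$

Here $\bar A$ is the mean TD matrix, $\xi_s$ is the noise at $\theta^*$, and $\beta$ is a vector generated by serial dependence. In a well-conditioned problem, $g_u$ is essentially constant. The first term is then Brownian, and the second is linear in $\alpha$. Slow directions destroy both properties.

However, the filter always satisfies the exact identity

$$
\alpha\,\partial_\alpha g_u=u\,(g_u-g_{u-1}). \tag{2}
$$

A derivative in the stepsize can be computed online. By (2), it acts as a derivative in time of the unobserved filter. Summing it recovers the bias, and Hardy's inequality turns it into a bound on the distance from the path to a Brownian motion.

### 1.2 Contributions

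**(C1)** We prove (1) under Markov sampling, with a remainder that is negligible relative to the standard error of the contrast. No constant depends on the dimension or the smallest eigenvalue (Theorem 1). It follows that the RR self-normalized interval can have limiting coverage zero (Proposition 2).

**(C2)** We give a correction that cancels the second term of (1) for every spectrum (Theorem 3). We also give an observable necessary and sufficient condition for the corrected path to be Brownian (Proposition 4 and Theorem 5).

**(C3)** Our main result is an interval with uniformly valid coverage, computed in $O(d)$ time per step and $O(d)$ memory (Theorem 6). It loses nothing to first order in well-conditioned problems (Corollary 7), and its length can be made optimal up to $\log^2n$ (Theorem 8). The value function need not be representable by the features, and the contrast need not be estimable at the root-$n$ rate.

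### 1.3 Relation to Existing Work

The Brownian-bridge normalizer comes from Kiefer, Vogelsang and Bunzel (2000) and Shao (2010). Lee et al. (2022) and Li, Liang and Zhang (2023) apply it to stochastic approximation. Its size distortions under strong autocorrelation are documented by Pötscher and Preinerstorfer (2018). The stationary Markovian bias and its RR correction are studied by Huo, Chen and Xie (2022, 2024) and Levin, Naumov and Samsonov (2025).

Recent distributional results include Samsonov et al. (2025), Butyrin et al. (2026), Cai, Qin and Zhang (2026), and Li, Liang and Zhang (2026). They sharpen rates of approximation for a given stable mean matrix. Lee and Orabona (2026) obtain TD error bounds with a curvature-independent stepsize, but do not treat inference. Liu, Shang and Yang (2023) treat inference without a spectral gap, for kernel regression with independent data and polynomial eigenvalue decay.

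| Work | Sampling | Spectrum | Inference |
|---|---|---|---|
| Huo, Chen and Xie (2024) | Markov | gap | RR, batch means |
| Samsonov et al. (2025) | Markov | gap | block bootstrap |
| Zeng, Zhang and Shao (2026) | Markov | gap | RR, self-normalized |
| Liu, Shang and Yang (2023) | i.i.d. | polynomial decay | multiplier bootstrap |
| This paper | Markov | no gap or decay rate | self-normalized |

Several ingredients have precedents. Sutton (1992) differentiates iterates in the log stepsize to tune learning rates. The quasi-optimality rule in inverse problems uses the analogous derivative to select a regularization parameter (Bauer and Reiß, 2008). Appendix A adapts the classical form method for analytic semigroups (Ouhabaz, 2005). Appendix B conditions on a lagged past, as in Bhandari, Russo and Singal (2021). To our knowledge, the bias cancellation, the characterization of Brownian limits and the uniform coverage theorem are new.

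Sections 2 and 3 give the procedure and assumptions. Section 4 develops the limit theory, Section 5 the implementation, and Section 6 the inference results. Proofs are in the appendices.

## 2 Policy Evaluation and the Corrected Path

### 2.1 Linear TD along a Trajectory

Fix a policy, a discount factor $\gamma\in[0,1)$ and a feature map $\varphi$ with values in $\mathbb R^d$. Write $Y_t=(S_{t-1},R_t,S_t)$ for the $t$th transition, and put

$$
\varphi_t=\varphi(S_{t-1}),\quad \psi_t=\varphi(S_{t-1})-\gamma\varphi(S_t),\quad A_t=\varphi_t\psi_t^\top,\quad b_t=R_t\varphi_t.
$$

From a deterministic $\theta_0$, TD(0) computes $\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1})$. Under stationarity, define

$$
\bar A=\mathbb EA_t,\quad \tilde A_t=A_t-\bar A,\quad G=\mathbb E\varphi_t\varphi_t^\top,\quad \theta^*=\bar A^{-1}\mathbb Eb_t,
$$

$$
\delta_t=R_t-\psi_t^\top\theta^*,\quad \xi_t=\delta_t\varphi_t,\quad
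\Sigma=\sum_{j\in\mathbb Z}\mathbb E\xi_0\xi_j^\top,\quad \beta=\sum_{j\ge1}\mathbb E\tilde A_j\xi_0 .
$$

The target is $r^\top\theta^*$ for a prespecified $r\ne0$. Besides the Euclidean norm, we use

$$
\|v\|_G=\|G^{1/2}v\|,\qquad \|v\|_*=\|G^{-1/2}v\|,\qquad \|v\|_\Sigma=\|\Sigma^{1/2}v\|.
$$

### 2.2 Stepsize Derivatives

Let $\mathsf D=\alpha\,\partial_\alpha$, with the trajectory held fixed. The derivatives $\theta_t'=\mathsf D\theta_t$ and $\theta_t''=\mathsf D^2\theta_t$ start at zero and satisfy

$$
\begin{aligned}
\theta'_t&=\theta'_{t-1}+\alpha\{b_t-A_t(\theta_{t-1}+\theta'_{t-1})\},\\
\theta''_t&=\theta''_{t-1}+\alpha\{b_t-A_t(\theta_{t-1}+2\theta'_{t-1}+\theta''_{t-1})\}.
\end{aligned}\tag{3}
$$

The corrected output and its derivative are

$$
y_t=r^\top\theta_t-\frac1{t+1}\sum_{j\le t}r^\top\theta_j',\qquad
y_t'=r^\top\theta_t'-\frac1{t+1}\sum_{j\le t}r^\top\theta_j''. \tag{4}
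$$

### 2.3 Self-Normalizer and Confidence Interval

Let $\bar y_n=n^{-1}\sum_{t\le n}y_t$, and set

$$
\widehat V_n=\frac1{n^2}\sum_{t\le n}\Big\{\sum_{j\le t}(y_j-\bar y_n)\Big\}^2,\qquad
\Delta_n=\frac1{n^2}\Big|\sum_{t\le n}(t+1)y_t'\Big|.
$$

For a path $L$ on $[0,1]$, write $\bar L(x)=L(x)-xL(1)$ and $\|L\|_2^2=\int_0^1L^2$. Let $\kappa$ be the $(1-\eta)$ quantile of $W(1)^2/\|\bar W\|_2^2$, where $W$ is standard Brownian motion. For $\eta=0.05$, $\kappa\approx45.5$. The proposed interval is

$$
\mathcal C_n(\omega)=\bar y_n\pm\Big\{\sqrt{\kappa\widehat V_n/n}+\omega\Delta_n\Big\}. \tag{5}
$$

## 3 Assumptions for Uniform Inference

Only $\gamma$ and the constants $K,C_0,\rho,\sigma_0$ below are fixed. The chain, the features, $d$, $r$, $\theta_0$, $\alpha$ and $B$ may all depend on $n$. Limits along arbitrary such sequences are equivalent to uniform statements. The symbols $c,C$ denote positive constants that depend only on the fixed constants and $\eta$. Bounds are asserted for large $n$.

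**Assumption 1 (Sampling and noise).** The chain $(Y_t)$ is stationary and Markov, with kernel $P$ and invariant law $\mu$. For all $j\ge0$,

$$\sup_y\sup_{|f|\le1}|P^jf(y)-\mu f|\le C_0\rho^j,\qquad \rho<1.$$

Moreover, $\|\varphi\|\le1$, $|\delta_t|\le K$, $G$ is nonsingular, and $\Sigma\succeq\sigma_0^2G$ with $\sigma_0>0$.

No lower bound is placed on $\lambda_{\min}(G)$. The condition on $\Sigma$ holds if the rewards are conditionally independent given the states, with conditional variance at least $\sigma_0^2$.

**Assumption 2 (Initialization and stepsize).** We have $\|\theta_0-\theta^*\|\le K$ and $\|\theta_0-\theta^*\|_*\le B$, where $B\ge1$, and

$$
\varepsilon_n:=\Big\{(n\alpha^3\log^3n)^{1/2}+\frac{B}{\alpha\sqrt n}\Big\}\log n\longrightarrow0.
$$

For bounded $B$, this permits $\alpha=n^{-\nu}$ with $1/3<\nu<1/2$. The bound on $\|\theta_0-\theta^*\|_*$ is a source condition of the kind used in kernel regression. Corollary 9 removes it at the cost of a wider interval.

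For a complex stepsize $z$, define

$$
g_u(z)=z\sum_{j=0}^{u-1}(I-z\bar A^\top)^jr,\qquad g_u=g_u(\alpha),\qquad J=\max_{u\le n}\|g_u\|_G,\qquad s_n=\sqrt n\,J .
$$

**Assumption 3 (Leverage).** $\ell_n:=\max_{u\le n}\|g_u\|/s_n\to0$.

This Lindeberg condition prevents a single observation from dominating. It holds for every contrast if $n\lambda_{\min}(G)\to\infty$, and it also allows $d$ far larger than $n$.

For example, let $\gamma=0$ and let $G$ have eigenvalues $\lambda_j\asymp j^{-a}$ with $a>1$. Suppose $r_j^2\asymp\lambda_j$ in the eigenbasis, as for a point evaluation in kernel regression. For every $d\ge(n\alpha)^{1/a}$, direct summation gives $J^2\asymp(n\alpha)^{1/a}$ and $\ell_n^2\asymp\alpha$.

## 4 Limit Theory without a Spectral Gap

### 4.1 Expansion of the Partial-Sum Path

Let $\theta_t(z)$ be the TD iterate with complex stepsize $z$, and let $\mathbb D=\{z:|z-\alpha|\le(1-\gamma)\alpha/8\}$. Put

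$$
X_t(z)=\sum_{j\le t}r^\top\{\theta_j(z)-\theta^*\},\qquad \Psi_t(z)=z\sum_{u\le t}g_u(z)^\top\beta .
$$

**Theorem 1 (Uniform expansion).** *Under Assumptions 1–3,*

$$
\sup_{z\in\mathbb D}\max_{t\le n}\Big\|X_t(z)-\sum_{s\le t}g_{t-s+1}(z)^\top\xi_s+\Psi_t(z)\Big\|_{L^2}\le \frac{Cs_n\varepsilon_n}{\log n}.
$$

Complex stepsizes are only a proof device. They allow the expansion to be differentiated by Cauchy's formula.

### 4.2 Failure of Richardson–Romberg Extrapolation

The drift $\Psi_t$ can exceed the noise scale $s_n$ by a factor of order $\alpha\sqrt n$. In slow directions, it survives extrapolation.

**Proposition 2 (Zero coverage).** *Let $\alpha=n^{-\nu}$ with $1/3<\nu<1/2$. Let the states be independent uniform signs, and take*

$$
R_t=S_t,\qquad \varphi(s)=(1,\sqrt\lambda\,s)^\top/\sqrt2,\qquad \lambda=4/(n\alpha),\qquad r=(0,1)^\top .
$$

*Then $\theta^*=0$, and Assumptions 1–3 hold with $\theta_0=\theta^*$. The Brownian-bridge Wald statistic of the RR output $r^\top\{2\theta_t(\alpha)-\theta_t(2\alpha)\}$, evaluated at the true value, converges in probability to*

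$$
f_0(1)^2/\|\bar f_0\|_2^2\approx548,\qquad f_0(x)=(1-e^{-2x})^2 .
$$

*The nominal 95% RR interval therefore has limiting coverage zero.*

The residual drift is nearly linear in time, so the bridge misses most of it. This does not contradict Zeng, Zhang and Shao (2026), because $\lambda$ varies with $n$. It shows that their coverage statement is not uniform, even inside their rate window.

### 4.3 Exact Cancellation of the Drift

Write $k_u=\mathsf Dg_u$. Differentiating the formula for $g_u$ in (1) gives $k_u=\alpha u(I-\alpha\bar A^\top)^{u-1}r$, which is (2). Hence $g_u+k_u=(u+1)g_u-ug_{u-1}$, and the sum over $u$ telescopes:

$$
\mathsf D\Psi_t=\alpha(t+1)g_t^\top\beta,\qquad\text{so that}\qquad \Psi_t-\sum_{j\le t}\frac{\mathsf D\Psi_j}{j+1}=0. \tag{6}
$$

The correction (4) applies exactly this operation to the observed path. Define

$$
U_t=\sum_{j\le t}(y_j-r^\top\theta^*)=X_t-\sum_{j\le t}\frac{\mathsf DX_j}{j+1},\qquad Q_n=\frac1n\sum_{t\le n}(t+1)y_t',
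$$

so that $\Delta_n=|Q_n|/n$. For $1\le s\le t$, set

$$
h_{t,s}=\sum_{u=1}^{t-s+1}k_u\Big(\frac1u-\frac1{u+s}\Big),\qquad \tau_n^2=\sum_{s\le n}\|h_{n,s}\|_\Sigma^2, \tag{7}
$$

and let $h_{t,s}=0$ for $s>t$.

**Theorem 3 (Corrected path).** *Under Assumptions 1–3, $cs_n\le\tau_n\le Cs_n$, and*

$$
\max_{t\le n}\Big\|U_t-\sum_{s\le t}h_{t,s}^\top\xi_s\Big\|_{L^2}
+\Big\|Q_n-\sum_{s\le n}\frac sn\,k_{n-s+1}^\top\xi_s\Big\|_{L^2}\le C\varepsilon_n\tau_n .
$$

*Moreover, $n(\bar y_n-r^\top\theta^*)/\tau_n\Rightarrow N(0,1)$, with convergence of second moments.*

### 4.4 An Observable Criterion for the Brownian Limit

Define

$$
\chi_n^2=\tau_n^{-2}\sum_{s\le n}(s/n)^2\|k_{n-s+1}\|_\Sigma^2,\qquad N=\lceil n/2\rceil .
$$

Thus $\chi_n$ is, to first order, the standard deviation of the observable $Q_n$ relative to that of $U_n$. The next inequality is deterministic and has an absolute constant.

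**Proposition 4 (Hardy–Hilbert bound).** *For every $t\le n$,*

$$
\Big(\sum_{s\le t}\|h_{t,s}-g_N\|_\Sigma^2\Big)^{1/2}\le15\,\chi_n\tau_n .
$$

The left side measures the distance from $U_t$ to the ordinary partial sum $g_N^\top\sum_{s\le t}\xi_s$. A converse holds in the limit.

**Theorem 5 (Brownian criterion).** *Under Assumptions 1–3, the following are equivalent.*

1. *The finite-dimensional distributions of $U_{\lfloor n\cdot\rfloor}/\tau_n$ converge to those of standard Brownian motion.*
2. *$\chi_n\to0$.*
3. *$\mathbb P\{\Delta_n>a(\widehat V_n/n)^{1/2}\}\to0$ for every $a>0$.*

The third statement involves only quantities computed by the run. In the kernel example of Section 3, $\|k_u\|_G\asymp J$ for $u\asymp n$. Hence $\chi_n\asymp1$ there, and the Brownian approximation fails however long the run is.

## 5 Online Implementation

Each transition requires three steps.

1. Update $\theta_t,\theta_t',\theta_t''$ from their previous values, using the TD recursion and (3).
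2. Update the running sums of $r^\top\theta_t'$ and $r^\top\theta_t''$, and form $y_t,y_t'$ by (4).
3. Update $S_t^y=\sum_{j\le t}y_j$ and the running sums of $(S_t^y)^2$, $tS_t^y$ and $(t+1)y_t'$.

At the horizon, the self-normalizer is recovered as in Lee et al. (2022):

$$
n^2\widehat V_n=\sum_t(S_t^y)^2-2\bar y_n\sum_ttS_t^y+\bar y_n^2\sum_tt^2 .
$$

Since $A_t$ has rank one, each step costs $O(d)$. The state consists of three vectors and six scalars, and the learner's own iterate is unchanged.

## 6 Uniform Inference for the Projected Bellman Solution

### 6.1 Coverage and Length

**Theorem 6 (Uniform self-normalized inference).** *For each $\eta\in(0,1)$ there is a finite $\omega_\eta$, depending on $\eta$ alone, such that the following hold under Assumptions 1–3.*

1. *If $\omega_n\ge\omega_\eta$ for large $n$, then $\liminf_n\mathbb P\{r^\top\theta^*\in\mathcal C_n(\omega_n)\}\ge1-\eta$.*
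2. *The expected length of $\mathcal C_n(\omega)$ is at most $C(1+\omega)\tau_n/n$. The root mean squared error of $\bar y_n$ is $\{1+o(1)\}\tau_n/n$.*
3. *If $\chi_n\to0$ and $\omega$ is fixed, the widening is negligible relative to the bridge half-width, and the coverage tends to $1-\eta$.*

The constant produced by the proof is large, and we have not optimized it. Its value is not needed in practice: any slowly diverging choice, such as $\omega_n=\log n$, satisfies part 1.

**Corollary 7 (Well-conditioned contrasts).** *Let $w=\bar A^{-\top}r$. Suppose Assumptions 1 and 2 hold and $\|w\|^2=o(n\alpha\|w\|_G^2)$, which is the case if $n\alpha\lambda_{\min}(G)\to\infty$. Then Assumption 3 holds, $\chi_n\to0$, and $\tau_n^2/n\sim r^\top\bar A^{-1}\Sigma\bar A^{-\top}r$.*

*For a fixed problem, let $\alpha=n^{-\nu}$ with $1/3<\nu<1/2$, and let $\omega_n=O(\log n)$. Then the endpoints of $\mathcal C_n(\omega_n)$ differ from those of the RR self-normalized interval by $o_p(n^{-1/2})$.*

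### 6.2 A Lower Bound for All Procedures

Let $\mathbb P_v$ denote the problem with rewards $R_t+\psi_t^\top v$. Its solution is $\theta^*+v$, while $\delta_t$, $G$, $\bar A$, $\Sigma$ and the mixing constants are unchanged.

**Theorem 8 (Near-optimal length).** *Let Assumptions 1–3 hold and let $\eta<1/2$. Suppose each reward is a function of $(S_{t-1},S_t)$ plus i.i.d. noise that is independent of the states and has a fixed density with finite Fisher information for location. Then there are vectors $v=v_n$ with $\|v\|_*\le B$ and $\|v\|\to0$ with the following property. Every interval based on $Y_1,\dots,Y_n$ that has asymptotic coverage at least $1-\eta$ under both $\mathbb P_0$ and $\mathbb P_v$ has expected length under $\mathbb P_0$ at least*

$$
c\,\frac{B}{\alpha\sqrt n}\cdot\frac{\tau_n}{n}.
$$

The problem $\mathbb P_v$ satisfies our assumptions with $K+1$ and $2B$ in place of $K$ and $B$. For $1\le B\le n^{1/6}/\log^4n$, the stepsize $\alpha=Bn^{-1/2}\log^2n$ satisfies Assumption 2. With this stepsize, no uniformly valid procedure improves on the expected length of $\mathcal C_n(\omega_\eta)$ by more than a factor $C\log^2n$ at any such instance. The comparison includes procedures that store all the data.

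### 6.3 Two Variants

The first variant borrows the Gaussian probe used in randomized norm estimation (Dixon, 1983). Run the procedure on the same transitions with zero rewards and initial vector $v$. Let $\mathcal N(v)$ be the absolute value of the resulting center plus the resulting half-width. Draw $\zeta\sim N(0,I_d)$ independently of the data.

**Corollary 9 (No source condition).** *Suppose Assumptions 1 and 3 hold, $\|\theta_0-\theta^*\|\le K$, and $\varepsilon_n\to0$ when computed with $B=1$. Fix $\omega\ge\omega_\eta$ and add $\mathcal N(\zeta)\log n$ to the half-width in (5). The resulting interval has asymptotic coverage at least $1-\eta$. For a fixed problem and $\alpha=n^{-\nu}$ with $1/3<\nu<1/2$, the addition is $o_p(n^{-1/2})$.*

If the learner may be restarted, Theorem 3 also supplies the input to the Student construction of Ibragimov and Müller (2010).

**Corollary 10 (Exact coverage with restarts).** *Under Assumptions 1–3, compute $\bar y_n$ on each of $q\ge2$ consecutive stretches of length $n$, restarting from $\theta_0$ each time. For fixed $q$, the Student interval with $q-1$ degrees of freedom based on these values has limiting coverage $1-\eta$.*

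## 7 Discussion

A constant stepsize links changes in the stepsize to changes in the time scale. Identity (2) makes this link exact, and it lets a single run measure both its Markovian bias and its distance from the Brownian regime. Self-normalized inference then does not require the recursion to have equilibrated.

The results are asymptotic and concern scalar contrasts of on-policy TD(0) at a prespecified horizon. They are uniform over dimension and conditioning, but not over the discount factor or the mixing constants. The window $1/3<\nu<1/2$ is narrower than the window $1/4<\nu<1/2$ available for first-order RR in a fixed problem, although it comes close enough to $1/2$ for Theorem 8. We report no simulations, and we do not claim that Proposition 2 explains the FrozenLake results. The smallest admissible $\omega_\eta$ remains unknown.

## Appendix A. Mean Dynamics and the Filter

Norms are extended to complex vectors, and $v^{\mathsf H}$ denotes the conjugate transpose. Note that $\|v\|_G\le\|v\|\le\|v\|_*$. Stationarity and Cauchy–Schwarz give the standard TD inequalities (Tsitsiklis and Van Roy, 1997)

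$$
\operatorname{Re}v^{\mathsf H}\bar Av\ge(1-\gamma)\|v\|_G^2,\qquad \|\bar Av\|_*\le2\|v\|_G . \tag{8}
$$

They also hold for $\bar A^\top$.

We use Ibragimov's (1962) inequality $|\operatorname{Cov}(X,X')|\le2\phi^{1/2}\|X\|_{L^2}\|X'\|_{L^2}$, where $\phi$ is the uniform mixing coefficient between the two $\sigma$-fields. For deterministic vectors, it gives

$$
|\mathbb E[(v^\top\xi_0)(\tilde v^\top\xi_j)]|\le C\rho^{|j|/2}\|v\|_G\|\tilde v\|_G,\qquad
\Big\|\sum_sv_s^\top\xi_s\Big\|_{L^2}^2\le C\sum_s\|v_s\|_G^2 . \tag{9}
$$

In particular, $\|\cdot\|_\Sigma$ and $\|\cdot\|_G$ are equivalent. Assumption 2 gives $n^{-1/2}\le\alpha\le n^{-1/3}$ for large $n$.

**Lemma A.1.** *Let $z\in\mathbb D$, and let $M$ be $I-z\bar A$ or its transpose. For $t\ge0$, put $\varrho=\alpha(t+1)$. Then:*

*(a) $\|M^tv\|\le\|v\|$ and $\alpha\sum_{t\ge0}\|M^tv\|_G^2\le C\|v\|^2$.*

*(b) $\|M^tv\|_G\le C\varrho^{-1/2}\|v\|$, $\ \|M^tv\|\le C\varrho^{-1/2}\|v\|_*$, and $\|M^tv\|_G\le C\varrho^{-1}\|v\|_*$.*

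*(c) $\|M^tv\|_G\le C\|v\|_G$ and $\|M^tv\|_*\le C\|v\|_*$.*

*Proof.* The argument uses only (8), so it applies equally to the transpose. On the larger disk $|z-\alpha|\le(1-\gamma)\alpha/4$,

$$
\|Mv\|^2\le\|v\|^2-\{(1-\gamma)\alpha-4|z|^2\}\|v\|_G^2\le\|v\|^2-c\alpha\|v\|_G^2 .
$$

This proves (a). Cauchy's estimate for $z\mapsto M^{t+1}$ on the larger disk gives $\|\bar AM^t\|\le C/\varrho$ on $\mathbb D$. Hence

$$(1-\gamma)\|M^tv\|_G^2\le\|M^tv\|\,\|\bar AM^tv\|\le C\|v\|^2/\varrho.$$

This is the first bound in (b). The second is its dual, and the third follows by composing the two at times $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$.

For (c), let $\tilde v=M^tv-v=-z\sum_{j<t}M^j\bar Av$. By (b) and (8), $\|\tilde v\|\le C\sqrt{\alpha t}\,\|v\|_G$. Therefore

$$
(1-\gamma)\|\tilde v\|_G^2\le|\tilde v^{\mathsf H}M^t\bar Av|+|\tilde v^{\mathsf H}\bar Av|\le C\|v\|_G^2+2\|\tilde v\|_G\|v\|_G .
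$$

Thus $\|\tilde v\|_G\le C\|v\|_G$. Duality gives the last bound. ∎

**Lemma A.2.** *For $z\in\mathbb D$ and $1\le u\le n$,*

$$
\|g_u(z)\|_G+\|k_u\|_G+u\|k_u-k_{u-1}\|_G\le CJ,\qquad \|g_u(z)\|+\|k_u\|\le C\ell_ns_n .
$$

*Proof.* Write $T_z=I-z\bar A^\top$ and $T=T_\alpha$. Averaging $T^jr=r-\bar A^\top g_j$ over $0\le j<n$ gives $r=g_n/(\alpha n)+\bar A^\top\bar g$, where $\bar g=n^{-1}\sum_{j<n}g_j$. Consequently,

$$
g_u(z)=\frac z{\alpha n}\sum_{j<u}T_z^jg_n+(I-T_z^u)\bar g .
$$

Lemma A.1(a),(c) bounds this in both norms. Cauchy's estimate gives the same bounds for $k_u$ and $\mathsf Dk_u$. Finally, applying $\mathsf D$ to (2) gives $u(k_u-k_{u-1})=\mathsf Dk_u$. ∎

## Appendix B. The Expansion and the Counterexample

### B.1 Proof of Theorem 1

Fix $z\in\mathbb D$. Put $M=I-z\bar A$, $e_t=\theta_t(z)-\theta^*$ and $f_s=\tilde A_se_{s-1}$. Then

$$
e_t-e_{t-1}=z\varphi_t(\delta_t-\psi_t^\top e_{t-1}),\qquad e_t=M^te_0+z\sum_{s\le t}M^{t-s}(\xi_s-f_s). \tag{10}
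$$

Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. For $t\le0$, let $\mathcal F_t$ be trivial and $e_t=e_0$. Choose an integer $m\asymp\log n$ with $C_0\rho^m\le n^{-12}$. Given $\mathcal F_{t-m}$, the law of $(Y_t,Y_{t+1},\dots)$ is then within $n^{-12}$ of its stationary law in total variation. We call this the mixing bound.

To absorb mixing errors, put $\|v\|_+=\|v\|_G+n^{-3}\|v\|$. Its dual norm satisfies $\|v\|_-\le\min(\|v\|_*,n^3\|v\|)$. Define

$$
q_t=\sup_{\|v\|\le1}\|v^\top e_t\|_{L^2},\qquad \bar q_t=(\mathbb E\|e_t\|_G^2)^{1/2},\qquad p_t=\sup_F\|F\,\psi_t^\top e_{t-1}\|_{L^2}.
$$

The last supremum is over functions $F$ of $(Y_t,Y_{t+1},\dots)$ with $\|F\|_{L^2}\le1$ and $|F|\le n^3$. Let $\Lambda=1+q_0+\max_{1\le t\le n}(p_t+q_t)$, which is finite. Since $G$ is an average of matrices $\varphi\varphi^\top$ with $\|\varphi\|\le1$, every random vector $X$ satisfies

$$
\mathbb E\|X\|_G^2\le\sup_{\|v\|\le1}\mathbb E|v^\top X|^2. \tag{11}
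$$

**Step 1: decoupling.** A function $F$ admissible at time $t$ is admissible at all earlier times. By (10), for $i<t$,

$$
\big\|F\,\|e_{t-1}-e_i\|\big\|_{L^2}\le C\alpha(t-i)\Lambda. \tag{12}
$$

Taking $F=1$ shows that $\mathbb E\|e_{t-1}\|^2\le Cn^2\Lambda^2$ for $t\le n$. The mixing bound now gives

$$\mathbb E|F\psi_t^\top e_{t-m}|^2\le4q_{t-m}^2+Cn^{-4}\Lambda^2.$$

For $F=1$, the same bound holds with $\bar q_{t-m}$ in place of $q_{t-m}$, because $\mathbb E|\psi_t^\top v|^2\le4\|v\|_G^2$. Combining these bounds with (12),

$$
p_t\le2q_{t-m}+C\alpha m\Lambda,\qquad \|\psi_t^\top e_{t-1}\|_{L^2}\le2\bar q_{t-m}+C\alpha m\Lambda. \tag{13}
$$

**Step 2: fluctuation and drift.** Let $\bar f_s=\mathbb E[f_s\mid\mathcal F_{s-2m}]$ and $\tilde f_s=f_s-\bar f_s$. The choice $F=v^\top\varphi_s/\|v\|_+$, together with (8) and (11), gives

$$\|v^\top\tilde f_s\|_{L^2}\le\|v^\top f_s\|_{L^2}\le\|v\|_+(p_s+2q_{s-1}).$$

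Terms $\tilde f_s$ whose indices differ by at least $2m$ are orthogonal. So, for deterministic $v_s$,

$$
\Big\|\sum_sv_s^\top\tilde f_s\Big\|_{L^2}^2\le Cm\sum_s\|v_s\|_+^2(p_s+q_{s-1})^2. \tag{14}
$$

The mixing bound and (8) give $\mathbb E[\|\tilde A_s^\top v\|^2\mid\mathcal F_{s-2m}]\le C\|v\|_+^2$. By conditional Cauchy–Schwarz, every random vector $X$ satisfies

$$
\mathbb E\big\|\mathbb E[\tilde A_sX\mid\mathcal F_{s-2m}]\big\|_-^2\le C\,\mathbb E\|X\|^2. \tag{15}
$$

Apply this to $X=e_{s-1}-e_{s-2m}$ and use (12). The remaining part of $\bar f_s$ is $\mathbb E[\tilde A_s\mid\mathcal F_{s-2m}]e_{s-2m}$, whose $\|\cdot\|_-$ norm has root mean square at most $Cn^{-8}\Lambda$. Hence

$$
(\mathbb E\|\bar f_s\|_-^2)^{1/2}\le C\alpha m\Lambda. \tag{16}
$$

**Step 3: moment bounds.** For $\|v\|\le1$, the vectors $v_s=z(M^\top)^{t-s}v$ satisfy $\sum_s\|v_s\|_+^2\le C\alpha$ by Lemma A.1(a). In the expression (10) for $v^\top e_t$, the terms $\xi_s-\tilde f_s$ contribute at most $C\Lambda\sqrt{\alpha m}$ in $L^2$, by (9) and (14). By (16) and Cauchy–Schwarz, the terms $\bar f_s$ contribute at most $C\Lambda a_n$, where $a_n=m\sqrt{n\alpha^3}\to0$. Since $\sqrt{\alpha m}\le a_n$,

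$$q_t\le\|M^te_0\|+C\Lambda a_n.$$

With (13) and $\|M^te_0\|\le K$, this gives $\Lambda\le C+Ca_n\Lambda$. Therefore $\Lambda\le C$. Lemma A.1(b) and (13) then yield

$$
p_s+q_{s-1}\le C\{B(\alpha s)^{-1/2}+a_n\}. \tag{17}
$$

For $s\le2m$, (17) follows directly from $\Lambda\le C$.

Next, Lemma A.1(a),(b) and duality give $\|M^jv\|_G\le C\|v\|_-/\{\alpha(j+1)\}$ for $j<n$. The terms $\bar f_s$ in (10) thus contribute at most $C\alpha m\log n$ to $\bar q_t$. By (11), the terms $\xi_s-\tilde f_s$ contribute at most $C\sqrt{\alpha m}$. Hence

$$
\bar q_t\le C\Big\{\frac B{\alpha(t+1)}+\sqrt{\alpha m}\Big\}. \tag{18}
$$

**Step 4: identification of the drift.** For $s>6m$, use (10) to write

$$
f_s=\tilde A_se_{s-2m}+z\sum_j\tilde A_s\xi_j-z\sum_j\tilde A_s\varphi_j\psi_j^\top e_{j-1},
$$

where $j$ runs over $s-2m<j<s$. Condition on $\mathcal F_{s-2m}$. The first term was bounded in Step 2.

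In the first sum, a term with $j>s-m$ has conditional mean $\mathbb E\tilde A_{s-j}\xi_0+O(n^{-12})$ in Euclidean norm. A term with $j\le s-m$ has conditional mean $O(n^{-12})$, as is seen by conditioning first on $\mathcal F_j$. The tail of the series for $\beta$ from index $m$ onward is also $O(n^{-12})$. The first sum therefore contributes $z\beta$, with error $O(n^{-8})$ in $\|\cdot\|_-$.

The second sum is controlled by (15), (13) and (18). Altogether,

$$
(\mathbb E\|\bar f_s-z\beta\|_-^2)^{1/2}\le C\alpha m\Big\{\frac B{\alpha s}+\sqrt{\alpha m}\Big\}. \tag{19}
$$

Each $\|\mathbb E\tilde A_j\xi_0\|_*$ is at most $C$, so $\|\beta\|_-\le Cm$. Hence (16) implies (19) for $s\le6m$ as well.

**Step 5: summation.** By (10), the quantity inside the norm in Theorem 1 equals

$$
z^{-1}g_t(z)^\top Me_0-\sum_{s\le t}g_{t-s+1}(z)^\top\tilde f_s-\sum_{s\le t}g_{t-s+1}(z)^\top(\bar f_s-z\beta).
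$$

Lemma A.2 and Assumption 3 give $\|g_u(z)\|_+\le CJ$. By Lemma A.1(c), (14), (17) and (19), the three terms have $L^2$ norms at most $Cs_n$ times

$$
\frac B{\alpha\sqrt n},\qquad \frac{Bm}{\sqrt{n\alpha}}+\sqrt{n\alpha^3m^3},\qquad \frac{Bm^2}{\sqrt n}+\sqrt{n\alpha^3m^3},
$$

respectively. Since $\alpha m^2\to0$, each is at most $C\varepsilon_n/\log n$. ∎

### B.2 Proof of Proposition 2

The chain $(Y_t)$ is one-dependent, and $\xi_t=S_t\varphi(S_{t-1})$ is a martingale difference sequence. Direct calculation gives $\mathbb Eb_t=0$ and

$$
\Sigma=G=\tfrac12\operatorname{diag}(1,\lambda),\qquad \bar A=\tfrac12\operatorname{diag}(1-\gamma,\lambda),\qquad \beta=\mathbb EA_1\xi_0=\frac{1-\gamma}{\sqrt{2n\alpha}}\,r .
$$

For $a\in\{1,2\}$, we have $g_u(a\alpha)=\tfrac12n\alpha\{1-(1-2a/n)^u\}r$. At both stepsizes, $s_n\asymp n\sqrt\alpha$ and $\ell_n\asymp\sqrt\alpha$, so Assumptions 1–3 hold. Theorem 1 and (9) give, uniformly in $t\le n$,

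$$
\begin{aligned}
2X_t(\alpha)-X_t(2\alpha)
&=n\alpha^2\,r^\top\beta\sum_{u\le t}\{(1-2/n)^u-(1-4/n)^u\}+O_{L^2}(n\sqrt\alpha)\\
&=\frac{1-\gamma}{4\sqrt2}(n\alpha)^{3/2}\{f_0(t/n)+o_{L^2}(1)\}.
\end{aligned}
$$

The second line uses $\alpha\sqrt n\to\infty$. The statistic is scale invariant and is continuous in the endpoint and the $L^2[0,1]$ path, which gives the stated limit. Integrating the exponentials gives $f_0(1)^2\approx0.55897$ and $\|\bar f_0\|_2^2\approx0.001020$. ∎

## Appendix C. Gaussian Limits of the Corrected Path

### C.1 Proof of Proposition 4

Put $w_u=(n-u+1)/n$, so that $\chi_n^2\tau_n^2=\sum_uw_u^2\|k_u\|_\Sigma^2$. Let $j=t-s+1$. Since $g_N=\sum_{u\le N}k_u/u$,

$$
h_{t,s}-g_N=-\sum_{j<u\le N}\frac{k_u}u-\sum_{u\le\min(j,N)}\frac{k_u}{u+s}+\sum_{N<u\le j}\frac{s\,k_u}{u(u+s)} .
$$

On $\ell^2(\mathbb N)$, the matrices $(u^{-1}1_{u\ge j})_{j,u}$ and $(1/(u+s))_{s,u}$ have norms at most $2$ and $\pi$. These are the inequalities of Hardy and Hilbert (Hardy, Littlewood and Pólya, 1952, Chapter IX). Since $w_u\ge1/2$ for $u\le N$, the first two sums have $\ell^2$ norms in $s$ at most $4\chi_n\tau_n$ and $2\pi\chi_n\tau_n$.

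In the third sum, $s\le nw_u$ and $u>n/2$. Its norm is thus at most $(4/n)\sum_uw_u\|k_u\|_\Sigma\le4\chi_n\tau_n/\sqrt n$ for each $s$. The total constant is $8+2\pi<15$. ∎

### C.2 Proof of Theorem 3

**Expansion.** The remainder in Theorem 1 is a polynomial in $z$. By Cauchy's formula and Minkowski's inequality, its images under $\mathsf D$ and $\mathsf D^2$ at $z=\alpha$ obey the same $L^2$ bound. The operation $X\mapsto U$ costs a factor of at most $C\log n$. By (6), it annihilates $\Psi$ at every stepsize. It turns the coefficient of $\xi_s$ into

$$g_{t-s+1}-\sum_{j=s}^t\frac{k_{j-s+1}}{j+1}=h_{t,s}.$$

This gives expansions of $U_t$ and $\mathsf DU_t$ with remainders at most $C\varepsilon_ns_n$.

By (7), $(j+1)(h_{j,s}-h_{j-1,s})=s(g_{j-s+1}-g_{j-s})$ for $j\ge s$. Summing over $j$,

$$
(t+1)h_{t,s}-\sum_{j<t}h_{j,s}=s\,g_{t-s+1}. \tag{20}
$$

Since $nQ_n=(n+1)\mathsf DU_n-\sum_{t<n}\mathsf DU_t$, applying $\mathsf D$ to (20) gives the expansion of $Q_n$.

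**Equivalence of scales.** With $j=t-s+1$, summation by parts gives

$$
h_{t,s}=\frac s{t+1}\,g_j+\sum_{u<j}\frac{s\,g_u}{(u+s)(u+s+1)} . \tag{21}
$$

The weights are nonnegative and sum to less than one. Thus $\|h_{t,s}\|_G\le J$, $\|h_{t,s}\|\le\ell_ns_n$, and $\tau_n\le Cs_n$.

Conversely, take $t=n$ and $j\le N$, so that $s\ge(n+1)/2$. Then (21) gives

$$\|g_j\|_G\le2\|h_{n,s}\|_G+\frac4n\sum_{u<j}\|g_u\|_G.$$

By the discrete Gronwall inequality, $\sum_{j\le N}\|g_j\|_G\le C\sum_s\|h_{n,s}\|_G\le C\sqrt n\,\tau_n$.

Now use $g_{u+j}=g_u+T^ug_j$ and Lemma A.1(c). Averaging over $j\le N/2$ gives $\|g_u\|_G\le C\tau_n/\sqrt n$ for $u\le N/2$. Every $u\le n$ is a sum of at most five such indices, so the same identity gives $J\le C\tau_n/\sqrt n$.

Asymptotic normality and convergence of second moments follow from the next lemma and (23). ∎

**Lemma C.1.** *Every subsequence has a further subsequence along which $\chi_n\to\chi$ and the following holds. There are $\sigma\ge0$ and a centered jointly Gaussian triple $(L,W,D)$, with $L$ continuous and $W$ a standard Brownian motion, such that*

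$$
\mathbb EL(1)^2=1,\qquad \mathbb ED^2=\chi^2,\qquad \sup_x\mathbb E\{L(x)-\sigma W(x)\}^2\le(15\chi)^2. \tag{22}
$$

*The finite-dimensional distributions of $U_{\lfloor n\cdot\rfloor}/\tau_n$ converge to those of $L$, and*

$$
\big(U_n/\tau_n,\ n\widehat V_n/\tau_n^2,\ Q_n/\tau_n\big)\Rightarrow\big(L(1),\ \|\bar L\|_2^2,\ D\big).
$$

*The covariance of $L$ is the uniform limit of $\tau_n^{-2}\sum_sh_{\lfloor nx\rfloor,s}^\top\Sigma\,h_{\lfloor nx'\rfloor,s}$.*

*Proof.* Consider the coefficient arrays $v_s=h_{t,s}$, $v_s=g_N1_{s\le t}$ and $v_s=(s/n)k_{n-s+1}$, extended by zero outside $1\le s\le n$. Each satisfies

$$
\max_s\|v_s\|_G\le CJ,\qquad \max_s\|v_s\|=o(\tau_n),\qquad \sum_s\|v_{s+1}-v_s\|_G^2\le CJ^2 .
$$

These bounds follow from Lemma A.2 and (21). For the first array, we also use the estimate $\|h_{t,s+1}-h_{t,s}\|_G\le CJ\{(t-s+1)^{-1}+s^{-1}\}$, which follows from (7). By (9), any two such arrays satisfy

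$$
\operatorname{Cov}\Big(\sum_sv_s^\top\xi_s,\sum_s\tilde v_s^\top\xi_s\Big)=\sum_sv_s^\top\Sigma\tilde v_s+O(\sqrt nJ^2). \tag{23}
$$

Indeed, replacing $\tilde v_{s+j}$ by $\tilde v_s$ in the terms at lag $j$ costs at most $C|j|\rho^{|j|/2}\sqrt nJ^2$. The error in (23) is $o(\tau_n^2)$.

For $s\le t<t'$, (7) and (21) give

$$\|h_{t',s}-h_{t,s}\|_G\le CJ\min\{1,(t'-t)/(t-s+1)\}.$$

After division by $\tau_n$, the linear processes defined by the first two arrays therefore have mean squared increments at most $C(|x-x'|+1/n)$. By the Arzelà–Ascoli argument, all their covariances, and those with the third linear form, converge uniformly along a subsequence.

We now use Utev's (1990) theorem. It states that a centered triangular array has asymptotically normal standardized row sums if its uniform mixing coefficients satisfy $\sup_n\phi_n(j)\to0$ as $j\to\infty$ and Lindeberg's condition holds. Our summands are uniformly $o(\tau_n)$. The theorem thus applies to each finite linear combination with positive limiting variance, and the other combinations tend to zero in $L^2$.

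This gives a jointly Gaussian limit $(L,\sigma W,D)$, with $\sigma=\lim\sqrt n\|g_N\|_\Sigma/\tau_n$. Proposition 4 and (23) give (22). The increment bound gives a continuous version of $L$. Approximation on finite grids then gives joint convergence of the path in $L^2[0,1]$. Finally, the expansions already proved transfer these limits to $U$ and $Q_n$. ∎

### C.3 Proof of Theorem 5

It suffices to work along a subsequence from Lemma C.1. If $\chi=0$, then (22) gives $L=W$ and $D=0$, so statements 1 and 3 hold. If statement 3 holds, tightness of $n\widehat V_n/\tau_n^2$ forces $D=0$, and hence $\chi=0$.

Suppose statement 1 holds. Then $L$ is Brownian, and the process $xL(x)-\int_0^xL$ has covariance $\min(x,x')^3/3$. Put $\hat g_n(v)=\sqrt n\,\Sigma^{1/2}g_{\lceil nv\rceil}/\tau_n$, which is uniformly bounded on $[0,1]$. By (20) and convergence of covariances,

$$
\int_0^x(x-v)^2\langle\hat g_n(v),\hat g_n(v+a)\rangle\,dv\longrightarrow x^3/3,\qquad a\ge0,\quad x+a\le1. \tag{24}
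$$

Rounding of indices is negligible here, because $\|g_u-g_{u-1}\|_G\le CJ/u$.

The functions $v\mapsto(x-v)_+^2$ span a dense subspace of $L^1[0,1]$. So (24) with $a=0$ implies that $\|\hat g_n\|^2\to1$ in the weak-$*$ topology of $L^\infty$. Expanding the square and using (24) again, for each $a\in(0,1)$,

$$
\int_0^{1-a}(1-a-v)^2\|\hat g_n(v+a)-\hat g_n(v)\|^2dv\longrightarrow0 .
$$

Boundedness allows the weight to be removed. With $j=\lfloor an\rfloor$, we obtain

$$
\sum_{u\le n-j}\|g_{u+j}-g_u\|_G^2=o(\tau_n^2). \tag{25}
$$

By Lemma A.2, consecutive increments $g_i-g_{i-1}=k_i/i$ with $i\ge u$ differ by at most $CJ/u^2$ in $\|\cdot\|_G$. Hence

$$
\|k_u\|_G\le\frac uj\|g_{u+j}-g_u\|_G+\frac{CJj}u .
$$

Use this bound for $\sqrt a\,n\le u\le n-j$, and use $\|k_u\|_G\le CJ$ for the remaining indices. Then (25) gives $\chi^2\le C\sqrt a$. Letting $a\downarrow0$ proves $\chi=0$. ∎

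## Appendix D. From Gaussian Limits to Confidence Intervals

**Lemma D.1 (Gaussian comparison).** *There is a finite $\omega_\eta$ with the following property. Let $(H,W,D)$ be centered and jointly Gaussian, with $H$ continuous and $W$ a standard Brownian motion. Suppose $\mathbb ED^2=\chi^2$ and $\sup_x\mathbb EH(x)^2\le(15\chi)^2$. Let $L=\sigma W+H$, where $\sigma,\chi\ge0$ are not both zero. Then, for all $\omega\ge\omega_\eta$,*

$$
\mathbb P\{|L(1)|\ge\sqrt\kappa\,\|\bar L\|_2+\omega|D|\}\le\eta .
$$

*Proof.* All constants in this proof depend only on $\eta$. Put $Z=W(1)$ and $\Gamma=\sqrt\kappa\,\|\bar W\|_2$. These variables are independent, and $2\,\mathbb E\bar\Phi(\Gamma)=\eta$, where $\bar\Phi$ is the standard normal upper tail. This settles the case $\chi=0$.

**Small $\chi/\sigma$.** Rescale so that $\sigma=1$. Regress on $Z$:

$$H(x)=a(x)Z+H_0(x),\qquad D=bZ+D_0.$$

Then $(\Gamma,H_0,D_0)$ is independent of $Z$, $|a(x)|\le15\chi$, and $b^2+\mathbb ED_0^2=\chi^2$. Put $c_1=15(1+2\sqrt\kappa)$ and

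$$
E=|H_0(1)|+\sqrt\kappa\,\|\bar H_0\|_2+c_1\chi\Gamma,\qquad P_\pm=|D_0\pm b\Gamma| .
$$

Write $Z=\pm(\Gamma+y)$, where $\Gamma+y=|Z|$. By the triangle inequality, the event in the lemma implies

$$
(1+c_1\chi)y+\omega\chi|y|\ge\omega P_\pm-E .
$$

Suppose $c_1\chi\le1/2$ and $\omega\chi\le1/2$. The left side is then at most $\max(2y,y/2)$, so $y\ge\omega P_\pm/2-2E$. The function $\bar\Phi$ is Lipschitz, and $\mathbb EE$ is at most a constant times $\chi$. The probability of the event is therefore at most

$$
\sum_\pm\mathbb E\bar\Phi(\Gamma+\omega P_\pm/2)+c_2\chi. \tag{26}
$$

Choose $c_3\in(0,1/10]$ with $\mathbb P(\sqrt2c_3\le\Gamma\le1/c_3)\ge3/4$. We have $\max_\pm P_\pm=|b|\Gamma+|D_0|$. Either $|b|\ge\chi/\sqrt2$, or $D_0$ has standard deviation at least $\chi/\sqrt2$. In the second case, $\mathbb P(|D_0|<c_3\chi)\le1/4$. In both cases, with probability at least $1/2$,

$$\max_\pm P_\pm\ge c_3\chi\qquad\text{and}\qquad\Gamma\le1/c_3.$$

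The normal density is bounded below on $[0,1+1/c_3]$. Hence (26) is at most $\eta-c_4\omega\chi+c_2\chi$.

Set $\omega_1=\max(c_1,c_2/c_4)$. The claim holds with $\omega=\omega_1$ whenever $\chi/\sigma\le1/(2\omega_1)$. By monotonicity, it then holds for every larger $\omega$.

**Remaining case.** If $\sigma<2\omega_1\chi$, then $L(1)$ has standard deviation at most $(2\omega_1+15)\chi$. Therefore

$$
\mathbb P(|L(1)|\ge\omega|D|)\le\mathbb P(|D|\le\eta\chi/2)+\mathbb P(|L(1)|\ge\omega\eta\chi/2)\le\frac\eta2+\frac{4(2\omega_1+15)^2}{\omega^2\eta^2}.
$$

This is at most $\eta$ once $\omega$ exceeds a constant depending only on $\eta$. ∎

**Proof of Theorem 6.** Noncoverage is the event

$$|U_n|>(\kappa n\widehat V_n)^{1/2}+\omega|Q_n|.$$

By monotonicity, it suffices to take $\omega=\omega_\eta$ in part 1. Along any subsequence from Lemma C.1, the portmanteau theorem and Lemma D.1 bound the upper limit of the noncoverage probability by $\eta$.

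Theorem 3, Lemma A.2, (9) and (21) give $\max_t\|U_t\|_{L^2}+\|Q_n\|_{L^2}\le C\tau_n$. This proves the length bound in part 2, and the statement about the mean squared error is in Theorem 3. If $\chi_n\to0$, every subsequential limit has $L=W$ and $D=0$, which proves part 3. ∎

**Proof of Corollary 7.** We have $g_u=w-T^uw$. By Lemma A.1,

$$\|g_u\|\le2\|w\|,\qquad \|g_u\|_G\le C\|w\|_G,\qquad \|g_N-w\|_G\le C\|w\|/\sqrt{n\alpha}=o(\|w\|_G).$$

Thus $J\asymp\|w\|_G$ and $\ell_n\to0$.

Since $k_u=\alpha u\bar A^\top T^{u-1}w$, Lemma A.1(b) and (8) give $\|k_u\|_G\le C\|T^{\lfloor(u-1)/2\rfloor}w\|_G$. Lemma A.1(a) then gives

$$\chi_n^2\le C\|w\|^2/(n\alpha\|w\|_G^2)\to0.$$

By Proposition 4, $\tau_n^2\sim nw^\top\Sigma w$. Theorem 3 and (9) also give

$$\max_t\Big\|U_t-w^\top\sum_{s\le t}\xi_s\Big\|_{L^2}=o(\tau_n).$$

In a fixed problem, the RR path has the same approximation. To see this, apply Theorem 1 at $\alpha$ and $2\alpha$, and note that $\sum_u\|g_u(a\alpha)-w\|=O(1/\alpha)$ for $a\in\{1,2\}$. Finally, $\varepsilon_n$ and $\chi_n$ decay polynomially, so $\omega_n\Delta_n=o_p(n^{-1/2})$. ∎

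**Proof of Theorem 8.** Choose $u\le n$ with $\|g_u\|_G=J$. Let $M=I-\alpha\bar A$ and define

$$v_1=Gg_u/J,\qquad v_0=\alpha\sum_{j<u}M^jv_1.$$

Then $\|v_1\|_*=1$ and $r^\top v_0=g_u^\top v_1=J$. Lemma A.1(c) gives $\|v_0\|_*\le C_1n\alpha$. Also $\bar Av_0=(I-M^u)v_1$, so (8) and Lemma A.1(c) give $\|v_0\|_G\le C$.

Put $v=Bv_0/(C_1n\alpha)$. Then $\|v\|_*\le B$. By Assumption 2, $n\|v\|_G^2\to0$ and $\|v\|^2\le\|v\|_*\|v\|_G\to0$.

Given the states, the rewards under $\mathbb P_0$ and $\mathbb P_v$ are independent and differ by the location shifts $\psi_t^\top v$. Since the Fisher information is finite, the squared Hellinger distance between the two laws is $O(n\|v\|_G^2)=o(1)$. With $\mathbb P_0$-probability at least $1-2\eta-o(1)$, a valid interval therefore contains both targets. The targets differ by

$$r^\top v=\frac{BJ}{C_1n\alpha}\ge c\,\frac B{\alpha\sqrt n}\cdot\frac{\tau_n}n.\qquad∎$$

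**Proof of Corollary 9.** By linearity, the run from $\theta_0$ is the sum of the run from $\theta^*$ and the zero-reward run from $\theta_0-\theta^*$. The half-width in (5) is a seminorm of the outputs. So the interval from $\theta_0$, widened by $\mathcal N(\theta_0-\theta^*)$, contains the interval from $\theta^*$. Theorem 6 applies to the latter with $B=1$.

Given the data, $\mathcal N$ is a seminorm on $\mathbb R^d$. There is a vector $p$ with $\|p\|=\max_{\|v\|\le1}\mathcal N(v)$ and $\mathcal N(v)\ge|p^\top v|$ for all $v$. Therefore

$$
\mathbb P\{\mathcal N(\zeta)\log n<\mathcal N(\theta_0-\theta^*)\}\le\mathbb P\{|N(0,1)|<K/\log n\}\to0 .
$$

In a fixed problem, subtract the expansions of Theorem 3 for the initial vectors $\theta^*+v$ and $\theta^*$, with $v$ a coordinate vector. This gives $\mathbb E\mathcal N(v)=O(\varepsilon_n/\sqrt n)$. Summing over the $d$ coordinates proves the last claim. ∎

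**Proof of Corollary 10.** By stationarity, Theorem 3 applies to each stretch with the same $\tau_n$. The coefficient arrays have disjoint supports, so (23) makes their normalized covariances tend to zero. The central limit argument of Lemma C.1 shows that the $q$ normalized errors converge to independent standard normal variables. The continuous mapping theorem completes the proof. ∎
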